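# Training Convolutional Tables on Gaussian 1/f² Images: Finding Separated Pixels without Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A Convolutional Table (CT) network is evaluated at a cost independent of its patch size $l$, but training must first find the pixels it compares. On white noise this is a junta problem, and known methods need time $l^{\Omega(K)}$ for a $K$-bit fern. We show that the obstacle disappears on Gaussian images with the $1/f^2$ power spectrum of natural scenes.

Let the label be the output, at one location, of a CT layer with arbitrary bounded tables, thresholds of the order of a standard deviation, and pixels at least $r\ge\sqrt l$ apart. We learn this layer from random examples to mean squared error $\epsilon$ in time $(R/\epsilon)^{O(K)}$, where $R=(l/r)\log l$. For $M$ ferns with random offsets, $R=O(MK\log l)$, so training is polylogarithmic in the patch size. The pixels are found by finite-difference gradient steps on the offsets of soft ferns. The result extends to any fixed deep architecture with random offsets and no pooling, with an exponent that depends on the architecture.

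We also prove two lower bounds. For fixed $K$, statistical query algorithms need cost $R^{\Omega(K)}$. For every other spectrum $1/f^\beta$ with $0\le\beta<4$, any algorithm needs $\Omega(l^{|\beta-2|/2})$ accesses to locate exactly the two pixels of a single bit.

## I. Introduction

Dekel, Keller and Bar-Hillel [1] replace the dot products of a convolutional network by ferns. A fern compares $K$ pairs of pixels and uses the resulting word to index a table. Its cost is the same whether the pixels are near or far apart, so large patches are free at inference time. The analysis in [1] concerns capacity and universal approximation. Training, which that work identifies as a core difficulty, is treated experimentally: the bits are softened, and the offsets are moved along spatial derivatives of the image.

It is not clear why this should work. A fern depends on $2K$ unknown pixels out of $l^2$. If the pixels are independent and the table is a parity, a student fern gains nothing by being close to the right pixels, or by getting all but one of its bits right. An explanation must therefore use some property of images.

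We show that their best known property suffices. The power spectrum of natural images decays roughly as $1/f^2$ [2], [3]. At this exponent the covariance of the image is the Green's function of the planar Laplacian. As a result, the objective of a sufficiently soft fern, viewed as a function of one offset, is an electrostatic potential. Its charges sit on the pixels that the label uses and on the student's other pixels. The potential is logarithmic, so every halving of the distance to a charge brings the same gain. Gradient steps of shrinking width can then carry out a binary search.

Section III defines the model. Section IV shows that the objective is harmonic away from its charges, and that every other power law admits spurious optima. Section V gives the training procedure and proves that it finds isolated relevant pixels in polylogarithmic time. Section VI applies it to CT layers and deep networks, and gives a slower variant for non-Gaussian Markov fields. Section VII proves the lower bounds. For a single bit whose pixels are at least $l/4$ apart, the results are as follows.

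| Gaussian spectrum $1/f^\beta$ | Cost of locating the two pixels exactly |
|---|---|
| $0\le\beta<2$ | $\Omega(l^{1-\beta/2})$ |
| $\beta=2$ | $(\log l)^{O(1)}$ |
| $2<\beta<4$ | $\Omega(l^{\beta/2-1})$ |

The paper thus makes two contributions. The first is a guarantee that, on Gaussian $1/f^2$ images, CT networks with well-separated pixels can be learned while reading only polylogarithmically many pixels in total. The second is a delimitation of this phenomenon: its cost is optimal for statistical queries up to a constant in the exponent, and no other spectral exponent in $[0,4)$ allows polylogarithmic exact recovery.

## II. Related Work

Pixel-difference trees and ferns were long trained by selecting among candidate features [4], [5]. Gradient-trained offsets appear in deformable convolutions [6] and in [1], and the training of deep table networks remains an active subject [7]. Coarse-to-fine gradient search goes back to image registration [8]. Buchanan et al. [9] prove convergence of gradient registration in a spike model with a known template. We know of no earlier guarantee for learning fern offsets from labels.

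For $k$-juntas on $n$ uniform bits, Valiant's algorithm takes time about $n^{0.6k}$ [10], and statistical query algorithms need $n^{\Omega(k)}$ [11], [12]. The barrier can be avoided with several biased distributions [13], randomly perturbed biases [14], [15], or temporally correlated examples [16]. The closest result for spatially dependent inputs is that of Chandrasekaran and Klivans [17], who learn logarithmic juntas in polynomial time under Markov random fields with smoothed external fields. These methods need no separation, but take time at least linear in $n$. Ours takes time polylogarithmic in $n$, from independent examples of one unperturbed distribution. Informally, the low frequencies of each image play the role of the random biases in [13]–[15]. Benefits of input correlations for gradient learning have also been studied for clustered features [18] and power-law spectra [19].

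Panigrahy et al. [20] used Earnshaw's theorem to exclude spurious minima in neural networks. Their potentials live in weight space and require a specially constructed activation. We use the same principle in the image plane, where the data supply the potential. Our other tools are standard: Stein's identity, as used for learning in [21]; the low energy of smooth deformations in two dimensions, which underlies the Mermin–Wagner theorem [22]; and estimates for planar random walk [23].

## III. Images, Teachers and Students

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $1_s$ for the indicator of a pixel $s$. Distances between pixels are in the maximum norm. The letters $c,C$ denote positive absolute constants unless stated otherwise.

The patch is $\Lambda=\{1,\dots,l\}^2$, where $l$ exceeds an absolute constant. We also use $\Lambda^+=\{1-l,\dots,2l\}^2$. Fix an integer $r$ with $\sqrt l\le r\le l$, and put
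$$R=(l/r)\log l .$$
A subset of $\Lambda$ with pairwise distances at least $r$ has at most $R^2$ points. Cost counts arithmetic operations and reads of single pixels or labels.

### A. Images

Let $(Lu)(q)=4u(q)-\sum_{q'\sim q}u(q')$ be the Laplacian on $\mathbb Z^2$. Its symbol is $\lambda(\omega)=4-2\cos\omega_1-2\cos\omega_2\asymp|\omega|^2$.

For $0\le\beta<4$, a *$1/f^\beta$ image* is the centered single-channel Gaussian field $X$ on $\mathbb Z^2$ with spectral density $\lambda^{-\beta/2}$. It is defined up to an additive constant, which pixel differences ignore. For finitely supported $\mu,\nu$ of sum zero,
$$\operatorname{Cov}(\langle\mu,X\rangle,\langle\nu,X\rangle)=-\sum_{p,q}\mu(p)\nu(q)g_\beta(p-q),\qquad 
g_\beta(x)=\int_{[-\pi,\pi]^2}\frac{1-\cos(\omega\cdot x)}{\lambda(\omega)^{\beta/2}}\frac{d\omega}{4\pi^2}. \tag{1}$$

Unless stated otherwise, $\beta=2$. Then $g=g_2$ is one quarter of the potential kernel of simple random walk, so $Lg=-1_0$ and [23, Thm. 4.4.4]
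$$g(x)=\tfrac1{2\pi}\log|x|+\text{const}+O(|x|^{-2}). \tag{2}$$

We also use the *difference estimate* [23, Thm. 6.3.8]. If $|v|\le A$ on a ball of radius $n$ about $q$ and $Lv=0$ in its interior, then $|v(q+e_i)-v(q)|\le CA/n$.

For finitely supported $\phi$, define $\xi_\phi=\langle L\phi,X\rangle$, and abbreviate $\xi_{1_q}=(LX)(q)$ by $\xi_q$. From (1) and $Lg=-1_0$,
$$\operatorname{Cov}(\xi_\phi,X(p)-X(p'))=\phi(p)-\phi(p'),\qquad \operatorname{Cov}(\xi_\phi,\xi_\psi)=\langle\phi,L\psi\rangle. \tag{3}$$

### B. Teachers

The learner receives independent pairs $(X,y)$ with $y\in[-1,1]$. We assume that $f(X)=\mathbb E[y\mid X]$ is a function of the differences between pixels of an unknown set $S\subseteq\Lambda$. This allows label noise. Sections IV and V assume nothing else about $f$.

A pixel $s\in S$ is *isolated* if all other pixels of $S$ are at distance at least $r$ from it. For distinct pixels, let
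$$D(s_1,\dots,s_k)=\partial_{z_1}\cdots\partial_{z_k}\,\mathbb E f\Big(X+\sum_j z_j1_{s_j}\Big)\Big|_{z=0}.$$
We call $s$ *$(K,\gamma)$-visible* if $|D(s_1,\dots,s_k)|\ge\gamma$ for some $k\le K$ and distinct isolated pixels $s_1=s,s_2,\dots,s_k$. Section VI proves that the relevant pixels of a separated CT layer are visible.

### C. Students

The soft fern of [1] replaces the Heaviside function $Q$ by a linear sigmoid on $[-t,t]$, and weights each word by the product of its soft bits. Our student is such a fern. It has $k$ bits $b_j=X(q_j)-X(q_j')$, zero thresholds, and a parity table multiplied by a sign $\sigma$. Its output is
$$\hat y=\sigma\prod_{j=1}^k\operatorname{clip}(b_j/t),$$
where clip truncates to $[-1,1]$. Its hinge loss is $1-y\hat y$, so lowering the loss means raising $t^k\mathbb E[y\hat y]$. As $t$ grows, this quantity tends to
$$J=\sigma\,\mathbb E[y\,b_1\cdots b_k].$$
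We write $u(q)$ for $J$ as a function of $q_1=q$, and $P=\{q_j,q_j':j\ge2\}$ for the pixels of the other bits.

## IV. The Offset Landscape

**Theorem 1.** *For $\beta=2$ and every teacher and student,*
$$(Lu)(q)=\sigma\,\mathbb E[y\,\xi_q\,b_2\cdots b_k], \tag{4}$$
*and this vanishes for $q\notin S\cup P$. In particular, $u$ has no strict local maximum outside $S\cup P$. For every other $\beta\in[0,4)$ and all large $l$, some teacher and one-bit student have such a maximum.*

*Proof.* **The case $\beta=2$.** Applying $L$ to $b_1=X(q)-X(q_1')$ in the variable $q$ gives (4). If $q\notin S\cup P$, then by (3) $\xi_q$ is uncorrelated with all differences within $S\cup P$. It is therefore independent of $f(X)b_2\cdots b_k$, and (4) is zero. So $u(q)$ is the mean of its four neighboring values.

**The case $\beta\ne2$.** The numbers $\kappa(x)=-(Lg_\beta)(x)$ are the Fourier coefficients of the integrable, nonconstant function $\lambda^{1-\beta/2}$. They tend to zero and do not all vanish off the origin. Hence $\kappa(x)>\kappa(x')$ for some nonzero $x,x'$.

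Let $\mu$ equal $1$ on the four quarter-turn rotations of $x$ and $-1$ on those of $x'$. Take $y=\operatorname{sign}\langle\mu,X\rangle$ and $\sigma=1$. Gaussian regression and (1) give
$$u(q)=\text{const}-a\sum_s\mu(s)g_\beta(q-s),\qquad a>0.$$
Thus $(Lu)(0)=4a(\kappa(x)-\kappa(x'))>0$. The four neighbors of the origin have equal values by symmetry, so the origin is a strict local maximum. Translate the configuration into $\Lambda$. ∎

Theorem 1 does not exclude nearly flat regions. The next section supplies the quantitative statement.

## V. Training the Offsets

Let $K\le R^2$ and $0<\gamma\le1$. The bound on $K$ loses nothing, since there are at most $R^2$ isolated pixels. Choose a large absolute integer $h_*$, and then a large absolute constant $C_0$. Set
$$\eta=\gamma R^{-C_0K},\qquad t=\eta^{-2/K},\qquad N=\lceil\eta^{-8}\rceil .$$
Whenever the algorithm needs $u(q)$, it uses the estimate $\hat u(q)$, the mean of $t^ky\hat y$ over $N$ fresh examples. This reads $2k$ pixels of each example.

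> **Algorithm 1: Offset training**
>
> Start with $\hat S=\emptyset$ and repeat $N$ times:
>
> 1. Draw $k\in\{1,\dots,K\}$, $\sigma\in\{\pm1\}$, and $2k$ offsets in $\Lambda^+$, uniformly and independently. Set $q=q_1$ and $h=\lceil\eta^2l\rceil$.
> 2. While $h>h_*$, update
> $$q\leftarrow q+\lfloor h/2\rfloor\sum_{i=1}^2\operatorname{sign}\big(\hat u(q+2he_i)-\hat u(q-2he_i)\big)e_i,\qquad h\leftarrow\lceil3h/4\rceil .$$
> 3. Add to $\hat S$ every $p\notin P$ with $\|p-q\|\le h_*$ and $(L\hat u)(p)\ge\eta/2$.

Step 2 is sign-gradient descent on the hinge loss. Unlike the procedure of [1], it moves one offset per fern, keeps the table fixed, and anneals the width of the spatial derivative.

**Theorem 2.** *On $1/f^2$ images, Algorithm 1 has cost $(R^K/\gamma)^{O(1)}$. With probability at least $0.99$, its output is contained in $S$ and contains every $(K,\gamma)$-visible pixel.*

The bound does not depend on $|S|$ or on the complexity of $f$.

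### A. Accuracy of the estimates

In each repetition, $h$ decreases geometrically from a value at most $l$. Hence there are $O(\log l)$ estimates, and all offsets stay in a box of side $Cl$. In this box $\operatorname{Var}b_j\le C\log l$ by (2). Hölder's inequality gives
$$|u|\le\Big(\mathbb E\prod_jb_j^2\Big)^{1/2}\le A:=(CK\log l)^{K/2}\le R^{CK}. \tag{5}$$

Clipping matters only when some $|b_j|>t$. Since $t\ge R^{2C_0}\ge C\log l$, Cauchy–Schwarz bounds the bias of $\hat u$ by
$$A\sqrt{2K}\,e^{-t^2/(C\log l)}\le A\sqrt{2K}\,e^{-t}\le A\sqrt{2K}\,K!\,t^{-K}\le R^{CK}\eta^2\le\eta/2000 .$$

The summands of $\hat u$ are bounded by $\eta^{-2}$. By Hoeffding's inequality, a deviation of $\eta/2000$ from the mean has probability at most $2\exp(-c\eta^{-2})$. There are at most $\eta^{-9}$ estimates. Thus, with probability at least $0.995$, all of them satisfy
$$|\hat u-u|\le\eta/1000. \tag{6}$$

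### B. Random initialization

**Lemma 1.** *Let $\phi_1,\dots,\phi_k$ be finitely supported. Suppose $\phi_j$ agrees with $1_{s_j}$ on $S$, and $\langle\phi_i,L\phi_j\rangle=0$ for $i\neq j$. Then*
$$D(s_1,\dots,s_k)=\mathbb E\Big[y\prod_j\xi_{\phi_j}\Big].$$

*Proof.* By (3), tilting the law of $X$ by $\exp(\xi_\phi-\frac12\operatorname{Var}\xi_\phi)$ has the same effect on pixel differences as adding $\phi$ to $X$. Take $\phi=\sum_jz_j\phi_j$. The $\xi_{\phi_j}$ are uncorrelated, so
$$\mathbb Ef\Big(X+\sum_jz_j1_{s_j}\Big)=\mathbb E\Big[y\prod_j\exp\big(z_j\xi_{\phi_j}-\tfrac12z_j^2\operatorname{Var}\xi_{\phi_j}\big)\Big].$$
Differentiate once in each $z_j$ at zero. ∎

The lemma lets us replace a pixel by a wide bump around it. The student's other bits therefore only need to be roughly in the right place.

Call a draw in Step 1 *good for $s$* if

1. all pixels of $P$ are at distance at least $3r/4$ from $s$;
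2. the charge $a=(Lu)(s)$ is at least $\eta$;
3. $\|q_1-s\|\le\lceil\eta^2l\rceil$.

**Lemma 2.** *If $s$ is $(K,\gamma)$-visible, a draw is good for $s$ with probability at least $\eta^7$.*

*Proof.* Let $s_1=s,s_2,\dots,s_k$ witness visibility. Put $\phi_1=1_s$. For $j\ge2$ put
$$\phi_j(s_j+x)=\prod_{i=1}^2\big(1-(5x_i/r)^2\big)_+^2,\qquad V_j=\{x:\|x-s_j\|\le r/4\}.$$
The function $(1-z^2)_+^2$ has a Lipschitz derivative, so $|L\phi_j|\le C/r^2$. Moreover, $L\phi_j$ has sum zero and is supported in $V_j$. By isolation, Lemma 1 applies.

For any fixed $q_j'$ we have $\sum_{q_j\in V_j}(L\phi_j)(q_j)\,b_j=\xi_{\phi_j}$. Together with (4), this gives
$$D(s_1,\dots,s_k)=\sigma\sum_{q_2\in V_2,\dots,q_k\in V_k}a\,\prod_{j\ge2}(L\phi_j)(q_j).$$
As $|V_j|\le Cr^2$, the average of $|a|$ over these $q_2,\dots,q_k$ is at least $\gamma C^{-K}$.

Let $E$ be the event that the draw has this value of $k$ and that $q_j,q_j'\in V_j$ for all $j\ge2$. It implies condition 1, and has probability at least $K^{-1}(cr^2/l^2)^{2K}\ge\eta$. Since $|a|\le8A$ by (5),
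$$\Pr(|a|\ge\eta\mid E)\ge\frac{\gamma C^{-K}-\eta}{8A}\ge\eta .$$
The sign $\sigma$ makes $a$ positive with probability $1/2$. Condition 3 is independent of all this, and has probability at least $\eta^4/9$. The product is at least $\eta^6/18\ge\eta^7$. ∎

### C. Convergence

**Lemma 3.** *If $s$ is isolated, the draw is good for $s$, and (6) holds, then $s$ is added to $\hat S$.*

*Proof.* Write $u(q)=-a\,g(q-s)+v(q)$. By Theorem 1, $Lv=0$ within distance $r/2$ of $s$. There $|v|\le CA\log l$, by (2) and (5). The difference estimate gives
$$|v(p)-v(p')|\le CA(\log l)\,\|p-p'\|/r \tag{7}$$
for $p,p'$ within distance $r/4$ of $s$.

We show that the loop preserves $\|x\|\le h$, where $x=q-s$. This holds initially. Inside the loop, $h\le2\eta^2l$, so the points $q\pm2he_i$ lie within $3h\le r/4$ of $s$. By (7), their $v$-values differ by at most $CAR\eta^2\le\eta/1000$.

Suppose $x_i\ge h/8$. Both points $x\pm2he_i$ have norm at least $h$, and
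$$|x+2he_i|^2-|x-2he_i|^2=8hx_i\ge h^2,\qquad|x-2he_i|^2\le5h^2 .$$
By (2) and the choice of $h_*$,
$$g(x+2he_i)-g(x-2he_i)\ge\frac{\log(6/5)}{4\pi}-O(h^{-2})\ge\frac1{100}.$$
The estimated difference in Step 2 is then at most $-a/100+3\eta/1000<0$, and coordinate $i$ moves toward $s$. The case $x_i\le-h/8$ is symmetric. In both cases the new $|x_i|$ is at most $\lceil h/2\rceil$. If $|x_i|<h/8$, the new value is at most $5h/8$, whichever way the step goes. Both bounds are at most $\lceil3h/4\rceil$.

At exit, $\|q-s\|\le h_*$. Also $s\notin P$ and $(L\hat u)(s)\ge\eta-8\eta/1000$, so Step 3 accepts $s$. ∎

*Proof of Theorem 2.* Assume (6). If $p\notin S\cup P$, Theorem 1 gives $|(L\hat u)(p)|\le8\eta/1000$, so $p$ is rejected. By Lemma 2, the probability that some visible pixel has no good draw is at most $R^2e^{-1/\eta}\le0.005$. Lemma 3 completes the proof of correctness. The cost is $O(N^2K\log l)=\eta^{-O(1)}$. ∎

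## VI. Learning CT Networks

### A. Arbitrary tables

A *separated teacher of degree $K$* has the form
$$f=F(B_1,\dots,B_m),\qquad B_i=Q(Z_i-\theta_i),\qquad Z_i=X(p_i)-X(p_i'),$$
subject to three conditions:

- the $2m$ pixels lie in $\Lambda$ at pairwise distances at least $r$;
- $|\theta_i|\le10\sqrt{\log l}$, which is a constant number of standard deviations;
- $F:\{0,1\}^m\to[-1,1]$ has a multilinear expansion $\sum_Tc_T\prod_{i\in T}B_i$ of degree at most $K$.

The degree condition holds for a scalar output of any layer of $K$-bit ferns, scaled to $[-1,1]$. We take $S$ to consist of the pixels of the bits on which $F$ depends.

**Lemma 4.** *If $i$ belongs to a monomial whose coefficient has magnitude at least $\alpha$, then $p_i$ and $p_i'$ are $(K,\alpha R^{-CK})$-visible.*

*Proof.* **Choosing a monomial.** Among sets $T\ni i$, choose one maximizing $|c_T|(2m)^{|T|}$. Then $|c_T|\ge\alpha(2m)^{-K}$, and
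$$\sum_{U\supsetneq T}|c_U|\le|c_T|\big((1+\tfrac1{2m})^m-1\big)\le\tfrac23|c_T| .$$
The mixed difference of $\mathbb Ef$, with step $z$ in each pixel $p_j$ for $j\in T$, equals
$$\sum_{U\supseteq T}c_U\,\mathbb E\Big[\prod_{j\in T}1\{\theta_j-z\le Z_j<\theta_j\}\prod_{j\in U\setminus T}B_j\Big].$$
Divide by $z^{|T|}$ and let $z\downarrow0$. With $\varphi_T$ the density of $(Z_j)_{j\in T}$ at the thresholds, we obtain
$$|D((p_j)_{j\in T})|\ge|c_T|\,\varphi_T/3 . \tag{8}$$
Replacing $p_i$ by $p_i'$ only changes the sign of $D$.

**Bounding the density.** Let
$$\psi_j(x)=\Big(1-\frac{\log(1+\|x-p_j\|)}{\log(r/4)}\Big)_+ .$$
Summing squared increments over edges gives
$$\langle\psi_j,L\psi_j\rangle\le\frac{C}{\log^2r}\sum_{n\le r}\frac1n\le\frac C{\log l}.$$
The supports of the $\psi_j$ are not adjacent, and each contains only one teacher pixel. For $w\in\mathbb R^m$ and $\phi=\sum_jw_j\psi_j$, (3) yields
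$$|w|^4=\operatorname{Cov}(\xi_\phi,w\cdot Z)^2\le\frac{C|w|^2}{\log l}\operatorname{Var}(w\cdot Z).$$
So the covariance matrix of $Z$ is at least $c(\log l)I$. Its diagonal entries are at most $C\log l$. Hadamard's inequality and the bound on the thresholds give $\varphi_T\ge(C\log l)^{-|T|/2}$. Insert this in (8) and use $m\le R^2$. ∎

**Theorem 3.** *Consider a separated teacher of degree $K$ on $1/f^2$ images, and let $\epsilon,\alpha,\nu\in(0,1]$. Each of the following is achieved with probability at least $0.9$.*

*(a) At cost $(R/\epsilon)^{O(K)}$, one finds a layer $\hat f$ of ferns with at most $K$ bits such that $\mathbb E(\hat f-f)^2\le\epsilon$. It may have more ferns than the teacher.*

*(b) If every nonzero $c_T$ has magnitude at least $\alpha$, one finds $S$ exactly at cost $(R^K/\alpha)^{O(1)}$. This covers tables quantized to multiples of $\alpha$.*

*(c) If the teacher is a layer of $K$-bit ferns on disjoint bits, whose table entries are independent with densities at most $1/\nu$, one finds $S$ exactly at cost $(2^KR/\nu)^{O(1)}$.*

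*Proof.* Part (b) follows from Lemma 4 and Theorem 2.

**Part (a).** We have $|c_T|\le2^{|T|}$, and there are at most $(m+1)^K$ monomials. Both their number and $\sum|c_T|$ are thus at most $A_0=(2R^2+2)^K$. Apply Lemma 4 and Theorem 2 with $\alpha=\epsilon/(4A_0)$. This gives $\hat S\subseteq S$ containing the pixels of every monomial with $|c_T|\ge\alpha$.

Round the teacher's thresholds to multiples of $\epsilon/(64R^2)$. Each $Z_i$ has density at most $1$, so some bit changes with probability at most $\epsilon/64$. This moves $f$ by at most $\sqrt\epsilon/4$ in $L^2$. Next, delete the monomials with $|c_T|<\alpha$, which moves it by at most $\epsilon/4$.

Let $\mathcal D$ consist of all products of at most $K$ bits with pixels in $\hat S$ and thresholds on this grid in the allowed range. It has $(R/\epsilon)^{O(K)}$ members, each of which is a fern. We have shown that some combination of them, with coefficients of $\ell_1$ norm at most $A_0$, has squared error at most $\epsilon/4$.

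Estimate the inner products of members of $\mathcal D$ with each other and with $y$, to accuracy $\epsilon/(32A_0^2)$. On this $\ell_1$ ball, the empirical squared loss is then accurate to $\epsilon/8$, up to an additive constant. Minimize this convex function to accuracy $\epsilon/4$. The result has squared error at most $3\epsilon/4$. Both steps cost $(R/\epsilon)^{O(K)}$.

**Part (c).** Let $W$ be the table that uses bit $i$. Let $\pi$ be the law of its other bits, given $Z_i=\theta_i$. Then
$$D(p_i)=-D(p_i')=\varphi_{\{i\}}\sum_w\pi(w)\big(W[w,1]-W[w,0]\big).$$
Some $\pi(w)$ is at least $2^{1-K}$, so the sum has density at most $2^{K-1}/\nu$. With probability at least $0.99$, all $m$ such sums have magnitude at least $\nu2^{-K}/(100m)$. Every pixel is then $(1,\nu2^{-K}R^{-C})$-visible. Apply Theorem 2 with one-bit students. ∎

### B. Random offsets and depth

**Corollary 1.** *Consider a network of depth $d$, with stride one, no pooling, and $M$ ferns of $K$ bits per layer. Let its offsets be independent and uniform in $\{1,\dots,n\}^2$, and put $l=dn$. Suppose $n$ is large in terms of $d,M,K$. With probability at least $0.99$ over the offsets, the following holds on $1/f^2$ images, for all tables and thresholds with output in $[-1,1]$ and first-layer thresholds of magnitude at most $10\sqrt{\log l}$.*

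*For $d=1$, the output at one location is learned to squared error $\epsilon$ at cost $(MK\log l/\epsilon)^{O(K)}$. For general $d$, it is learned at cost $(\log l/\epsilon)^{C(d,M,K)}$.*

*Proof.* The output at the origin is a function of $m\le(2MK)^d/2$ first-layer bits. Their pixels are sums of one offset from each layer. Two different sums differ in some independent uniform offset, so they are closer than $r$ with probability at most $(2r/n)^2$.

Take $r=\lfloor n/(20(2MK)^d)\rfloor$, which exceeds $\sqrt l$ for large $n$. By a union bound, the teacher is separated with probability at least $0.99$, and $R=O(d(2MK)^d\log l)$. Its degree is at most $K$ if $d=1$, and at most $m$ in general. Apply Theorem 3(a). ∎

For one layer with random offsets, and table entries uniform in $[-1/M,1/M]$, Theorem 3(c) recovers all the pixels in time $(M2^K\log l)^{O(1)}$. This is polynomial in the size of the tables and of the offsets' binary description.

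### C. Non-Gaussian images

The bump argument extends to filter-based Markov priors, such as Fields of Experts [24]. We give up sublinear time and gradient training, but the exponent of $l$ remains independent of $K$.

Let $X$, modulo constants, have a known density proportional to $e^{-H}$ on a finite box containing $\Lambda^+$. Assume that $H$ is a sum of one $C^2$ term for each $w\times w$ window. Each term is unchanged by adding a constant to the image, and has Hessian norm at most $\Gamma$. Convexity is not required. In this subsection, constants may depend on $w$ and $\Gamma$, and the gradient of a term has unit cost.

**Theorem 4.** *For such images, a subset of $S$ containing all $(K,\gamma)$-visible pixels is found with probability at least $0.9$ at cost $l^2R^{O(K)}\gamma^{-2}$.*

*Proof.* Choose $O((l/r)^2)$ centers in $\Lambda$ so that every pixel of $\Lambda$ is within $r/10$ of one. Around each center take a $(10/r)$-Lipschitz bump, equal to $1$ up to distance $r/10$ and to $0$ beyond $r/5$. If $\phi$ is a bump or a pixel indicator, then $|\partial_\phi^2H|\le C$. For a bump, this holds because $O(r^2)$ windows contribute $O(r^{-2})$ each.

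Consider tuples $(\phi_1,\dots,\phi_k)$ with $k\le K$, in which $\phi_1=1_q$ for some $q\in\Lambda$, the rest are bumps, and no window meets two supports. A change of variables gives
$$\mathbb Ef\Big(X+\sum_jz_j\phi_j\Big)=\mathbb E\Big[f(X)\prod_je^{H(X)-H(X-z_j\phi_j)}\Big].$$
Put $\xi_j=\partial_{\phi_j}H(X)$. The $j$th exponent is $z_j\xi_j+O(z_j^2)$, and its derivative is $\xi_j+O(|z_j|)$. Taking $f=1$ shows that $\mathbb Ee^{z\xi_j}\le e^{Cz^2}$. We may therefore differentiate under the expectation. The mixed derivative at zero is $\mathbb E[y\prod_j\xi_j]$, and the integrand has second moment at most $(CK)^K$.

This derivative vanishes if $q\notin S$. If $q$ is visible, choose the bumps whose centers are nearest to its witnesses. The derivative then equals $D$, and has magnitude at least $\gamma$. Estimate all $l^2R^{O(K)}$ derivatives to accuracy $\gamma/3$ by medians of means. Keep each $q$ for which some estimate exceeds $\gamma/2$ in magnitude. ∎

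Inequality (8) does not use Gaussianity. For these priors, visibility of a fern therefore reduces to a lower bound on the joint density at its thresholds.

## VII. Lower Bounds

### A. Other spectral exponents

Here we allow a stronger learner. In one *access*, it obtains the label of an example and any zero-sum linear combination of that example's pixels. Accesses are adaptive, and computation is free.

**Theorem 5.** *Let $\beta\in[0,4)$ with $\beta\ne2$, and let $l$ be large in terms of $\beta$. Suppose an algorithm outputs $\{p,p'\}$ with probability at least $2/3$ for every teacher $y=\operatorname{sign}(X(p)-X(p'))$ with $p,p'\in\Lambda$ and $\|p-p'\|\ge l/4$. Then it needs $T\ge c_\beta\,l^{|\beta-2|/2}$ accesses.*

*Proof.* We may assume that only the first $T$ examples are used.

**Smooth images, $\beta>2$.** Restricting the integral in (1) to $[1/n,2/n]^2$ gives $g_\beta(ne_1)\ge c_\beta n^{\beta-2}$. Take $p'=(1,1)$, and let $p$ be either $(l,1)$ or $(l,2)$. The first of the two pixel differences has variance at least $c_\beta l^{\beta-2}$, and they differ by a variable of bounded variance. Their angle in $L^2$ is $O_\beta(l^{1-\beta/2})$, and their signs disagree with probability equal to this angle divided by $\pi$.

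Give both teachers the same images. All $T$ labels coincide except with probability $O_\beta(Tl^{1-\beta/2})$. The algorithm can succeed on both teachers only if this probability is at least $1/3$.

**Rough images, $\beta<2$.** The field now has a stationary version with finite variance. Let $w$ be a unit vector supported in $\Lambda$. Split the spectral integral at $|\omega|=1/l$, using $|\hat w|^2\le l^2$ inside and Parseval's identity outside. This gives $\operatorname{Var}\langle w,X\rangle\le C_\beta l^\beta$. By duality, every linear measurement $\xi$ of unit variance satisfies
$$\sum_{p\in\Lambda}\operatorname{Cov}(X(p),\xi)^2\le C_\beta l^\beta .$$

Draw $p,p'$ uniformly from two squares of side $\lfloor l/3\rfloor$ in opposite corners of $\Lambda$. Let $Z$ be $X(p)-X(p')$ divided by its standard deviation, which is at least $1/2$ because $\lambda\le8$. Then
$$\mathbb E_{p,p'}|\operatorname{Cov}(Z,\xi)|\le C_\beta l^{\beta/2-1}. \tag{9}$$

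Fix the algorithm's coins and reveal all $T$ labels. By Gram–Schmidt, we may assume that each measurement has unit variance and is orthogonal to the earlier measurements of the same image. Consider the null experiment, in which the labels are independent fair signs. There the answers $x_1,\dots,x_T$ are standard Gaussian, and the transcript is independent of $(p,p')$.

Let $\rho_j$ be the covariance of measurement $j$ with the variable $Z$ of its image. Summing over the measurements of image $i$, put $\mu_i=\sum\rho_jx_j$ and $v_i=\sum\rho_j^2$. Given the null transcript, the variables $Z_i$ are independent, with laws $\mathcal N(\mu_i,1-v_i)$. Hence $a_i=\mathbb E_0[\operatorname{sign}Z_i\mid\text{transcript}]$ satisfies
$$|a_i|\le2|\mu_i|+2v_i .$$
For $v_i\le1/2$ this follows by bounding the Gaussian density, and otherwise it is trivial.

The true law of the examples has density $\prod_i(1+y_i\operatorname{sign}Z_i)$ with respect to the null law. The true law of the transcript thus has density $\prod_i(1+y_ia_i)\ge1-\sum_i|a_i|$. The total variation distance between the two transcripts is therefore at most
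$$\mathbb E_0\sum_i|a_i|\le2\,\mathbb E_0\sum_j|\rho_j|(|x_j|+1).$$
By (9), its average over $(p,p')$ is $O_\beta(Tl^{\beta/2-1})$. In the null experiment, the output is correct with probability $O(l^{-4})$. The bound follows. ∎

At $\beta=2$, Theorem 3(b) solves the same problem at cost $(\log l)^{O(1)}$. The two sides fail for different reasons. On rough images, a pixel has too little influence at long range to be detected. On smooth images, neighboring pixels are too similar to be distinguished. The latter obstructs exact recovery, but need not obstruct prediction.

### B. The dependence on $R$ and $K$

A statistical query algorithm [11] obtains expectations $\mathbb E\Psi(X,y)$, with $|\Psi|\le1$, up to an adversarial error $\tau$. Algorithm 1 can be run in this model. For a separated parity fern, it uses $R^{O(K)}$ queries of tolerance $R^{-O(K)}$.

**Theorem 6.** *Fix $K$, let $l$ be large in terms of $K$, and let $\sqrt l\le r\le l/(8K)$. Suppose an algorithm makes $T$ queries of tolerance $\tau$ on $1/f^2$ images. Suppose that for every separated $K$-bit parity fern, with probability at least $2/3$, it finds $S$ or attains squared error at most $1/2$. Then*
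$$T/\tau^2\ge c_KR^{K/4}.$$

*Proof.* **A pool of bits.** Put $n=\lceil R^{1/4}\rceil$, $w=\lfloor l/(4K)\rfloor$ and $\Delta=\lfloor w/n\rfloor$. On one row, place $K$ groups of $n$ pixel pairs. For $0\le j<K$ and $0\le i<n$, pair $(j,i)$ starts in column $1+4jw+i\Delta$. We place its second pixel so that distinct pairs have correlation $O_K(1/n)$.

If $\log l\ge l/r$, place it $2w$ columns to the right. All pool pixels are then at distances between $\Delta$ and $l$. By (1) and (2), covariances between pairs are $O_K(\log n)$, while variances are at least $c\log l\ge c'n^2$.

If $\log l<l/r$, place it $r$ columns to the right. Now $n\le2\sqrt{l/r}$, so $r/\Delta=O_K(1/n)$. Two pairs at displacement $x$ have covariance
$$g(x+re_1)+g(x-re_1)-2g(x)=O(r^2/\Delta^2),$$
and variances are at least $1$.

In either case, choose one pair from each group and multiply the signs of their differences. This defines a family $\mathcal F$ of $n^K$ separated parity ferns.

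**Near orthogonality.** The expected product of the signs of $2j$ standard Gaussians is a smooth function of their correlations near zero. It changes sign when any one variable is negated. Thus every monomial of its Taylor expansion involves all $2j$ variables, and has degree at least $j$ in the correlations.

Consequently, two members of $\mathcal F$ that differ in $j$ groups have inner product $O_K(n^{-j})$. Each member has at most $\binom Kjn^j$ such partners. The absolute row sums of the Gram matrix are therefore at most $C_K$, and
$$\sum_{f\in\mathcal F}(\mathbb E[f\psi])^2\le C_K\qquad\text{whenever }|\psi|\le1. \tag{10}$$

**The oracle.** We conclude as in [12]. Write each query as $\psi_0(X)+y\psi(X)$, with $|\psi|\le1$, and answer $\mathbb E\psi_0$ whenever this is valid. For fixed coins, (10) shows that all these answers are valid for all but $C_KT/\tau^2$ teachers. The remaining teachers all lead to the same output.

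An output pixel set is correct for at most one teacher. An output predictor may be clipped to $[-1,1]$, and squared error at most $1/2$ then forces $\mathbb E[f\hat f]\ge1/4$. By (10), this holds for at most $16C_K$ teachers. Averaging over coins and teachers gives $\frac23n^K\le C_K(T/\tau^2+16)$, which proves the claim for large $l$. ∎

The two placements show that neither the factor $\log l$ nor the separation factor $l/r$ can be removed from $R$ in this model.

## VIII. Summary and Future Work

On Gaussian $1/f^2$ images, a CT layer with well-separated pixels and moderate thresholds can be learned at a cost polylogarithmic in its patch size. The same holds for a fixed deep architecture with random offsets and no pooling. The pixels are located by the device proposed in [1], namely spatial gradients of a soft fern, provided the width of the derivative is annealed. Among Gaussian power laws with exponent in $[0,4)$, only the exponent associated with natural images permits exact recovery at this cost.

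Several questions remain. Our exponents are large, and we make no claim about practical running times. For deep teachers we recover the function, but not the hidden layers, and the exponent grows with the number of sampled bits. It is open whether generic deep tables admit a polynomial bound like that of Theorem 3(c). Pooled labels, simultaneous training of all parameters, and sublinear time for non-Gaussian priors are also not covered.
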